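\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\begin{frontmatter}

\title{Efficiency of Nonparametric Maximum Likelihood in Logistic Additive Mixed-effects Models under Szeg\H{o}'s Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Logistic mixed-effects models are often fitted by maximizing the likelihood over all distributions of the random intercept. The resulting estimator of the regression coefficients has long been known to be consistent, but a limit law has been available only for special designs. We prove that it is root-$n$ consistent, asymptotically normal and semiparametrically efficient, and that the likelihood ratio statistic is asymptotically chi-squared. The results cover between-subject covariates, and a fixed number of additive components of smoothness greater than two fitted by undersmoothed splines. We assume bounded covariates, parameters and cluster sizes, conditionally independent responses, a random intercept independent of the covariates, a continuously varying predictor, and identifiability with positive information. The true random-intercept law must satisfy Szeg\H{o}'s logarithmic integrability condition, as normal, $t$ and normal-mixture laws do. No least favourable submodel is needed. The proof uses Hardy space methods to show that the fitted model stays within $O_p(n^{-1/2})$ of a linear projection estimator.
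\end{abstract}

\end{frontmatter}

\section{Introduction}

Repeated binary outcomes are commonly analysed with generalized linear mixed-effects models, in which a random effect accounts for the differences between subjects \citep{BC93}. \citet{LZ99} added smooth covariate effects to these models. \citet{TA22} studied the additive version for non-normal responses, with a diverging number of terms, through penalized estimating equations that are averaged over the posterior distribution of the random effects. That average requires a parametric family for the random effects. The family is hard to check from a few binary responses per subject, and the consequences of a wrong choice have been debated at length \citep{HK01,MN11}.

The classical remedy is to maximize the likelihood over every mixing distribution. This gives the nonparametric maximum likelihood estimator (NPMLE) of \citet{KW56}. Its computation and use were developed by \citet{La78}, \citet{Li83}, \citet{HS84}, \citet{FL89} and \citet{Ai99}, and its consistency for clustered binary data was studied by \citet{BL97}. Much less is known about its distribution. \citet{LCG91} related it to conditional likelihood in the Rasch model, where the design is fixed and finite. \citet{LT84} obtained normal limits in Poisson mixtures without covariates. \citet{vdV96} proved efficiency in several mixture models for which a least favourable submodel can be constructed, and the general theory of \citet{MV00} requires such a submodel together with a no-bias condition. We know of no earlier limit law for the NPMLE in the logistic mixed-effects model with continuous covariates.

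The obstacle is that the score operator for the mixing distribution is infinitely smoothing. Its range is not closed, so a least favourable direction need not be the score of any submodel. Rates of convergence do not settle the matter either. The fitted probabilities converge at the parametric rate up to a logarithmic factor, but positivity of the mixing distribution is an active constraint, and it might bias the coefficients by that same factor.

We show that it does not. Suppose that the absolutely continuous part of the random-intercept law has a density $\gamma_0$ with
\begin{equation}\label{szego}
\int_{-\infty}^{\infty}\max\{0,-\log\gamma_0(u)\}\,e^{-|u|/2}\,du<\infty .
\end{equation}
Under this condition and the regularity conditions of Section~3.2, the NPMLE of the regression coefficients is asymptotically normal and efficient, and Wilks' theorem holds. The support of the mixing distribution is left unrestricted in the fit, and the mixing distribution is neither smoothed nor penalized. Time-invariant covariates such as treatment group are allowed, although conditional likelihood cannot estimate their effects. Our setting is narrower than that of \citet{TA22} in other respects: the link is the logit, there is one random intercept, the responses are conditionally independent, and the number of covariates is fixed.

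The proof rests on a feature of the logit link. After a change of variable, the score operator acts on functions analytic in the unit disc, and multiplication by an analytic function is bounded in the Fisher norm. It follows that, for each $n$, all but a bounded number of directions are either essentially unconstrained or essentially invisible. Three earlier ideas enter here. The use of Blaschke products and Borsuk's theorem comes from \citet{FM80}. The relative decay of singular values is an instance of the displacement argument of \citet{BT17}. Outer functions are used as in Szeg\H{o}'s theory \citep[see][]{Ga07}.

\subsection{Plan of the paper}
Section~2 sets out the model and the spline approximation. Section~3 defines the estimator, discusses its computation and states the results. Section~4 checks the conditions in examples, and Section~5 lists what remains open. The lemmas and proofs are in the Appendix.

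\section{Semiparametric Mixed-effects Model and Spline Approximation}

We observe $n$ independent and identically distributed subjects. Subject $i$ has $n_i$ visits, where $1\le n_i\le m$ and $m$ is fixed. At visit $j$ we record a binary response $y_{ij}$ and covariates $v_{ij}=(x_{ij},t_{ij})\in\mathbb R^p\times[0,1]^q$. Write $V_i=(n_i,v_{i1},\ldots,v_{in_i})$. The random intercept $u_i$ has law $G$ and is independent of $V_i$. Given $(V_i,u_i)$, the responses are independent with means $\mu_{ij}$, where
\begin{equation}\label{model}
\operatorname{logit}\mu_{ij}=\eta(v_{ij})+u_i,\qquad
\eta(v)=x^\top\beta+\sum_{k=1}^q g_k(t_k),\qquad \int_0^1 g_k=0 .
\end{equation}
The dimensions $p$ and $q$ are fixed, and $q=0$ is allowed. The intercept is absorbed in $G$. The law $G$ ranges over the set $\cG$ of all probability measures on $[-\infty,\infty]$. Dropping the subject index, the probability of a response vector $y$ is
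\[
f_{\eta,G}(y\mid V)=\int\kappa_y\,dG,\qquad
\kappa_y=\prod_j\mu_j^{y_j}(1-\mu_j)^{1-y_j}.
\]
The true values $\eta_0$, $G_0$ and $f_0$ do not depend on $n$.

Let $\cD$ be the Hilbert space of functions $\delta(v)=x^\top b+\sum_k h_k(t_k)$ with $\int_0^1h_k=0$, normed by $|\delta|^2=|b|^2+\sum_k\int_0^1h_k^2$. Let $\cD_n$ be the subspace in which every $h_k$ is a spline of fixed degree with $K=K_n$ equally spaced knots, and put $d=\dim\cD_n$. For a fixed constant $R$, let $\cH$ consist of the predictors with $|\beta|\le R$ and $\|g_k\|_\infty+\operatorname{Lip}(g_k)\le R$ for all $k$. We estimate $\eta_0$ within $\cH_n=\cH\cap\cD_n$.

\section{Likelihood Estimation in the Semiparametric Model}

Let $\ell_n(\eta,G)=\sum_i\log f_{\eta,G}(y_i\mid V_i)$. By the NPMLE we mean any measurable $(\widehat\eta,\widehat G)\in\cH_n\times\cG$ such that
\begin{equation}\label{npmle}
\ell_n(\widehat\eta,\widehat G)\ge\max_{\cH_n\times\cG}\ell_n-o_p(1).
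\end{equation}
Write $\widehat\beta$, $\widehat g_k$ and $\widehat f$ for the corresponding estimates.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2$ under the true law of $(V,y)$. Put $\Gn\varphi=n^{-1/2}\sum_i\{\varphi(V_i,y_i)-\E\varphi\}$. The score for the predictor in direction $\delta$ is the posterior-averaged residual
\[
T\delta=\sum_j\delta(v_j)\{y_j-\E(\mu_j\mid V,y)\}.
\]
The tangent space $\cU$ for $G$ is the closure of the set of functions $\E\{h(u)\mid V,y\}$ with $h$ bounded and $\int h\,dG_0=0$. Put $\cT=T\cD+\cU$. The efficient score $\widetilde\ell$ for $\beta$ is the residual of the ordinary score after projection on the scores for $g_1,\ldots,g_q$ and $G$. The efficient information is $\widetilde I=\E\,\widetilde\ell\,\widetilde\ell^\top$.

\subsection{Computational algorithm}
The tolerance in \eqref{npmle} allows $G$ to be restricted to the grid $u_l=2\log\tan\{\pi l/(2L)\}$, $l=0,\ldots,L$, whenever $L/\sqrt n\to\infty$. Indeed, $\kappa_y$ is a smooth function of the angle $\vartheta$ defined by $e^u=\tan^2(\vartheta/2)$. Dividing mass linearly between neighbouring grid points therefore changes each probability by $O(L^{-2})$. Under the conditions below, the exact maximizer has probabilities bounded away from zero with probability tending to one, so the loss in $\ell_n$ is $O_p(n/L^2)$.

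On the grid one can use the EM algorithm of \citet{La78} and \citet{Ai99}, which needs no Monte Carlo step.
\begin{enumerate}
\item[\bf step 1.] Compute the posterior probability $w_{il}$ of $u_i=u_l$ at the current parameters.
\item[\bf step 2.] Set the mass at $u_l$ to $n^{-1}\sum_iw_{il}$. Update $\eta\in\cH_n$ by logistic regression with offsets $u_l$ and weights $w_{il}$. Return to step 1.
\end{enumerate}
Our theorems concern points satisfying \eqref{npmle}. We do not claim that this iteration reaches one from every starting value.

\subsection{Asymptotic properties}
Below, $v=(x,t)$ denotes the covariate vector at a uniformly chosen visit of a subject, and $\lambda$ is the law of $\eta_0(v)$.
\begin{enumerate}
\item[(A.1)] The covariates $x$ are bounded, each $t_k$ has a bounded density, and $\eta_0$ satisfies the inequalities defining $\cH$ strictly. If $q\ge1$, the $g_{0k}$ are H\"older smooth of order $r>2$, the spline degree is at least $r$, $K/n^{1/(2r)}\to\infty$, and $K=O(n^{1/4-\epsilon})$ for some $\epsilon>0$.
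\item[(A.2)] The absolutely continuous part of $G_0$ satisfies \eqref{szego}.
\item[(A.3)] One of the following holds. (a) The support of $\lambda$ is a finite union of nondegenerate intervals, and for some $a,c>0$ we have $\lambda(I)\ge c|I|^a$ for every interval $I$ in the support. (b) $q=0$ and $\lambda$ is not singular with respect to Lebesgue measure.
\item[(A.4)] If $(\eta,G)\in\cH\times\cG$ and $f_{\eta,G}=f_0$ almost surely, then $\eta=\eta_0$. Also, for some $c>0$, $\|T\delta+\xi\|\ge c|\delta|$ for all $\delta\in\cD$ and $\xi\in\cU$.
\end{enumerate}
When $q=0$, the second part of (A.4) says that $\widetilde I$ is nonsingular, which is necessary for regular root-$n$ estimation. Section~4 gives a sufficient condition for (A.4) that involves only the design.

\begin{thm}\label{th1}
Assume (A.1)--(A.4). Then:
\begin{enumerate}
\item[(i)] $\widehat G\to G_0$ weakly in probability, and
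\[
|\widehat\eta-\eta_0|+\|\widehat f/f_0-1\|=O_p\big(\sqrt{(d+\log n)/n}\big).
\]
\item[(ii)] Let $\widetilde g_k$ be the $L^2[0,1]$ projection of $\widehat g_k$ on the splines of the same degree with $K_0\asymp n^{1/(2r+1)}$ equally spaced knots. Then $\int_0^1(\widetilde g_k-g_{0k})^2=O_p(n^{-2r/(2r+1)})$.
\end{enumerate}
\end{thm}

\begin{thm}\label{th2}
Assume (A.1)--(A.4). Then:
\begin{enumerate}
\item[(i)] $\sqrt n(\widehat\beta-\beta_0)=\widetilde I^{-1}\Gn\widetilde\ell+o_p(1)\to N_p(0,\widetilde I^{-1})$ in distribution.
\item[(ii)] Let $(\check\eta,\check G)$ be the NPMLE with $p_1$ coordinates of $\beta$ fixed at their true values. Then $2\{\ell_n(\widehat\eta,\widehat G)-\ell_n(\check\eta,\check G)\}\to\chi^2_{p_1}$ in distribution.
\item[(iii)] For bounded $\varphi(V,y)$, let $\varphi_{\cT}$ be its projection on $\cT$. Then
\[
\sqrt n\Big\{\frac1n\sum_i\sum_y\varphi(V_i,y)\widehat f(y\mid V_i)-\E\varphi\Big\}
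=\Gn\{\E(\varphi\mid V)+\varphi_{\cT}\}+o_p(1).
\]
\end{enumerate}
\end{thm}

The influence functions in (i) and (iii) are the efficient ones, so both estimators are regular and attain the semiparametric bound \citep[Section~25.3]{vdV98}. Part (ii) yields confidence regions that need no estimate of $\widetilde I$. Part (iii) covers population-averaged probabilities.

\begin{cor}
Assume (A.1)--(A.4). Delete the terms with $|\widehat\beta_k|\le n^{-1/4}$ or $\int\widehat g_k^2\le n^{-1/2}$, and refit. With probability tending to one, exactly the zero terms are deleted, and the refitted estimator satisfies Theorem~\ref{th2}(i) for the true submodel.
\end{cor}
This follows because the error in Theorem~\ref{th1}(i) is $o_p(n^{-1/4})$ and the true submodel inherits the conditions.

\section{Examples}

Let $v$ and $v'$ be the covariates at two distinct, uniformly chosen visits of one subject, with $v'=v$ if there is only one visit.

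\begin{prop}\label{prop}
Assume (A.1)--(A.3). Then (A.4) holds if, for some $c>0$ and all $\delta\in\cD$,
\begin{equation}\label{design}
\E\{\delta(v)-\delta(v')\}^2+\E\operatorname{Var}\{\delta(v)\mid\eta_0(v)\}\ge c|\delta|^2 .
\end{equation}
\end{prop}

\subsection{Example 1: Random-intercept laws}
Condition \eqref{szego} holds if $\gamma_0(u)\ge c\exp(-C|u|^b)$ for some $b,c,C>0$. This covers normal, $t$, logistic, Laplace and skew-normal laws. It also covers any mixture that gives positive weight to one of them. The rest of the mixture is arbitrary and may have atoms, including atoms at $\pm\infty$ for subjects whose response never changes.

\subsection{Example 2: A two-arm trial}
Let $q=0$, $n_i=m\ge2$ and $x_{ij}=(w_i,j,a_i)$. Here $w_i\in\{0,1\}$ is the treatment arm, and each arm has positive probability. In each arm the baseline covariate $a_i$ has a positive density on the same interval, of length $\Lambda$. Suppose that $\beta_{02}\ne0$ and $\max(|\beta_{01}|,|\beta_{02}|)<|\beta_{03}|\Lambda$. Then (A.3)(b) holds.

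Suppose the left side of \eqref{design} vanishes at $b$. The first term gives $b_2=0$, and the second makes $b_1w+b_3a$ a function of $\eta_0(v)$. The ranges of the predictor at visits 1 and 2 overlap, and equal values there correspond to different values of $a$. Hence $b_3=0$. The ranges in the two arms also overlap, so $b_1=0$. Thus \eqref{design} holds, and under (A.1) and (A.2) the NPMLE estimates the treatment effect efficiently.

\subsection{Example 3: An additive design}
Let $n_i=m\ge2$, and let all coordinates of all the $v_{ij}$ be independent and uniform on $[0,1]$. The first term of \eqref{design} equals $|b|^2/6+2\sum_k\int h_k^2$. If $\eta_0$ is not constant, it is a Lipschitz map of a cube onto a nondegenerate interval, and (A.3)(a) holds with $a=p+q$.

\section{Concluding Remarks}
Under (A.1)--(A.4), the unrestricted NPMLE supports the usual likelihood inference in the logistic mixed-effects model, with or without additive terms. The results are pointwise in the true law.

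Several cases are not covered. Condition \eqref{szego} excludes finitely and compactly supported laws, and we do not show that it is necessary. Lemma~\ref{mult} uses the rational form of the logit, so the probit link and random slopes need another argument. We also do not treat serial dependence given the random intercept, or a diverging number of covariates.

\appendix
\section{Proofs}

Conditions (A.1)--(A.4) are in force, except that (A.4) is not assumed in the proof of Proposition~\ref{prop}. The constants $c,C>0$ may change from line to line and do not depend on $n$. Note that $f_0$ is bounded away from zero and that $T$ is bounded. By (A.4), the space $\cT$ is closed and
\begin{equation}\label{angle}
|\delta|+\|\xi\|\le C\|T\delta+\xi\|\qquad(\delta\in\cD,\ \xi\in\cU).
\end{equation}
Every element of $\cT$ has mean zero.

\subsection{Passage to the unit disc}
Put $e^u=\tan^2(\vartheta/2)$, $\zeta=e^{i\vartheta}$ and $z_j=\tanh\{\eta(v_j)/4\}$. Direct calculation gives
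\begin{equation}\label{rational}
\mu_j=-\frac{(1+z_j)^2(1-\zeta)^2}{4(\zeta-z_j)(1-z_j\zeta)},\qquad
1-\mu_j=\frac{(1-z_j)^2(1+\zeta)^2}{4(\zeta-z_j)(1-z_j\zeta)} .
\end{equation}
So $\kappa_y$ is rational in $\zeta$, with $\kappa_y(1/\zeta)=\kappa_y(\zeta)$. Fix $\rho<1$ strictly larger than the supremum of $|z_j|$ over $\cH$ and the covariate range.

We identify measures on $[-\infty,\infty]$ with measures on the unit circle that are symmetric under conjugation. Let $\gamma$ be the density of the absolutely continuous part of $G_0$ with respect to $d\vartheta/2\pi$. Then $\gamma=2\pi\gamma_0(u)\cosh(u/2)$ and $d\vartheta=du/\{2\cosh(u/2)\}$. Thus (A.2) implies that $\log\min(\gamma,1)$ is integrable on the circle.

For a symmetric signed measure $H$ of total mass zero, put
\[
\Psi_H(z)=2\sum_{k\ge0}z^k\int\zeta^{k+1}\,dH .
\]
Its coefficients are real and bounded, and they determine $H$. Expanding $\kappa_y$ in its Laurent series gives
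\begin{equation}\label{contour}
\int\kappa_y\,dH=\frac1{2\pi i}\oint_{|\zeta|=\rho}\Psi_H(\zeta)\kappa_y(\zeta)\,d\zeta .
\end{equation}
From now on, $\Psi$ and $M$ denote functions analytic in the unit disc with real Taylor coefficients, and $H^2$ is the real Hardy space of such functions. If $\Psi\in H^2$, then $\Psi=\Psi_H$ for $dH=\operatorname{Re}\{\zeta\Psi(\zeta)\}\,d\vartheta/2\pi$. At $\eta=\eta_0$, define
\[
(A\Psi)(V,y)=\frac1{2\pi i\,f_0(y\mid V)}\oint_{|\zeta|=\rho}\Psi\kappa_y\,d\zeta .
\]
Then $A\Psi_{G-G_0}=f_{\eta_0,G}/f_0-1$ and $A\Psi_{hG_0}=\E\{h(u)\mid V,y\}$. Let $\nu$ be the law of $\tanh\{\eta_0(v)/4\}$.

\begin{lem}\label{mult}
(a) $\int\Psi^2d\nu\le C\|A\Psi\|^2$. \ (b) $\|A(M\Psi)\|\le C\max_{|z|=\rho}|M(z)|\,\|A\Psi\|$.
\end{lem}
\begin{proof}
Fix $V$ with $l$ visits. Put $\omega(\zeta)=\prod_j(\zeta-z_j)$ and $\omega^*(\zeta)=\prod_j(1-z_j\zeta)$. The integrals $\oint\Psi\kappa_y$ depend on $\Psi$ only through its remainder modulo $\omega$. That remainder is determined by the divided differences
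\[
\mathbf d=(\Psi[z_1],\Psi[z_1,z_2],\ldots,\Psi[z_1,\ldots,z_l]),
\]
where repeated nodes are allowed. Hence the vector of integrals, indexed by $y$, is $\mathbf L\mathbf d$ for a matrix $\mathbf L$ that is continuous in $(z_1,\ldots,z_l)$.

We claim that $\mathbf L$ is injective. By \eqref{rational}, the $\kappa_y$ span the functions $N/(\omega\omega^*)$, where $N$ ranges over the span of $(1-\zeta)^{2s}(1+\zeta)^{2l-2s}$, $0\le s\le l$. This span has dimension $l+1$, and its members satisfy $\zeta^{2l}N(1/\zeta)=N(\zeta)$. If $\omega$ divides such an $N$, so does the coprime polynomial $\omega^*$, and $N$ is a constant multiple of $\omega\omega^*$. Therefore the remainders of the $N$ modulo $\omega$ fill the $l$-dimensional space of all remainders. Since $\omega^*$ is invertible modulo $\omega$, the equation $\mathbf L\mathbf d=0$ implies $\oint\Psi Q/\omega=0$ for every polynomial $Q$. Then $\omega$ divides $\Psi$, and $\mathbf d=0$.

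By compactness of the range of the nodes, and because $f_0$ is bounded below,
\[
c\,\E|\mathbf d|^2\le\|A\Psi\|^2\le C\,\E|\mathbf d|^2 .
\]
Newton's interpolation formula gives $|\Psi(z_j)|\le C|\mathbf d|$, which proves (a). For (b), use the Leibniz rule
\[
(M\Psi)[z_1,\ldots,z_k]=\sum_{j\le k}\Psi[z_1,\ldots,z_j]\,M[z_j,\ldots,z_k]
\]
and bound the divided differences of $M$ by Cauchy's formula on $|z|=\rho$.
\end{proof}

Since $\|Az^k\|\le C\rho^k$, the operator $A$ is compact on $H^2$. The support of $\nu$ is infinite by (A.3), so Lemma~\ref{mult}(a) shows that $A\Psi=0$ only if $\Psi=0$. Write the singular value decomposition as $A\psi_j=\sigma_je_j$, where $\sigma_1\ge\sigma_2\ge\cdots>0$, the $\psi_j$ form an orthonormal basis of $H^2$, and the $e_j$ are orthonormal.

\subsection{Geometry of the set of mixtures}

\begin{lem}\label{decay}
$\sigma_{j+k}\le C\rho^k\sigma_j$ for all $j\ge1$ and $k\ge0$.
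\end{lem}
\begin{proof}
Let $\Psi$ range over the closed span of $\psi_j,\psi_{j+1},\ldots$. The functions $z^k\Psi$ form a subspace of codimension $j-1+k$. On it, Lemma~\ref{mult}(b) gives $\|A(z^k\Psi)\|\le C\rho^k\sigma_j\|z^k\Psi\|_{H^2}$. Apply the min--max principle.
\end{proof}

The next lemma replaces an arbitrary direction by one that respects positivity. It is the only place where the full strength of (A.2) is used.

\begin{lem}\label{inner}
For each unit vector $\Psi\in H^2$ and each integer $k\ge0$ there is $\widetilde\Psi\in H^2$ such that
\[
|\widetilde\Psi|\le C\rho^{-k/2}\gamma\ \text{ a.e. on the circle},\qquad
\|A(\widetilde\Psi-\Psi)\|\le C\rho^{k/2}\|A\Psi\| .
\]
\end{lem}
\begin{proof}
Let $M$ be the outer function with $M(0)>0$ and boundary modulus $\max\{1,|\Psi|/\min(\gamma,1)\}$. By symmetry its coefficients are real. Its boundary modulus satisfies
\[
\int\log|M|\,\frac{d\vartheta}{2\pi}\le\int\{|\Psi|^2-\log\min(\gamma,1)\}\,\frac{d\vartheta}{2\pi}\le C .
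\]
The Poisson formula then gives $1\le|M(z)|\le\exp\{C/(1-|z|)\}$. By Cauchy's estimate on $|z|=\sqrt\rho$, the $l$th Taylor coefficient of $M$ is at most $C\rho^{-l/2}$ in absolute value.

Let $M_k$ be the Taylor polynomial of $M$ of degree $k$, and put $\widetilde\Psi=\Psi M_k/M$. On the unit circle, $|\Psi/M|\le\gamma$ and $|M_k|\le C\rho^{-k/2}$. On $|z|=\rho$, we have $|(M_k-M)/M|\le C\rho^{k/2}$. Lemma~\ref{mult}(b) completes the proof.
\end{proof}

The measure corresponding to $\widetilde\Psi$ has the form $hG_0$ with $h$ bounded, so $AH^2\subset\cU$. Conversely, each $A\Psi_H$ is the limit of the images of the Taylor polynomials of $\Psi_H$. Hence $\cU$ is the closure of $AH^2$, and it contains every $A\Psi_H$.

The following lemma bounds the whole set of mixtures from outside.

\begin{lem}\label{outer}
For each $J\ge1$ there are a subspace $U_J\subset\cU$ of dimension at most $J$ and functions $w_0,w_1,\ldots\in\cU$, with $\|w_k\|\le C\rho^k\sigma_{J+1}$, such that:
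\begin{enumerate}
\item[(a)] $\operatorname{dist}(e_j,U_J)\le C\sigma_{J+1}/\sigma_j$ for $j\le J$;
\item[(b)] for each $G\in\cG$ there are numbers $|c_k|\le4$ with $A\Psi_{G-G_0}-\sum_kc_kw_k\in U_J$, the series converging uniformly.
\end{enumerate}
\end{lem}
\begin{proof}
We use the Carath\'eodory--Fej\'er--Schur theorem \citep{Sc17}. It states that the vectors formed by the first $J+1$ Taylor coefficients of analytic functions bounded by one make up a compact convex neighbourhood of $0$. Each boundary point comes from exactly one such function, and that function is a Blaschke product of degree at most $J$.

For a unit vector $\mathbf c\in\mathbb R^{J+1}$, let $B_{\mathbf c}$ correspond to the boundary point on the ray through $\mathbf c$. By uniqueness, $B_{\mathbf c}$ has real coefficients and $B_{-\mathbf c}=-B_{\mathbf c}$. By uniqueness and Montel's theorem, $\mathbf c\mapsto B_{\mathbf c}$ is weakly continuous into $H^2$. The Borsuk--Ulam theorem, applied to $\mathbf c\mapsto(\langle B_{\mathbf c},\psi_j\rangle_{H^2})_{j\le J}$, yields a product $B$ orthogonal to $\psi_1,\ldots,\psi_J$. Hence $\|AB\|\le\sigma_{J+1}$.

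Put $U_J=A(H^2\ominus BH^2)$ and $w_k=A(z^kB)$. The dimension of $H^2\ominus BH^2$ is the degree of $B$. The bound on $\|w_k\|$ follows from Lemma~\ref{mult}(b), and also $\|w_k\|_\infty\le C\rho^k$. The functions $z^kB$ form an orthonormal basis of $BH^2$, so for $\Psi\in H^2$,
\[
A\Psi-\sum_kc_kw_k\in U_J,\qquad c_k=\langle\Psi,z^kB\rangle_{H^2}.
\]
Taking $\Psi=\psi_j$ gives (a). If $\Psi=\Psi_H\in H^2$, then $c_k=2\int\overline{\zeta^{k+1}B(\zeta)}\,dH$, which is bounded by twice the total variation of $H$. Apply this to the Poisson means of $G-G_0$ and let their radius tend to one. Since $B$ is continuous on the circle and $U_J$ is closed, we obtain (b).
\end{proof}

\subsection{Quadratic expansion of the likelihood}
Put $D_n=(d+\log n)\log^2n$ and $\varepsilon_n=(D_n/n)^{1/2}$. For a parameter $(\eta,G)$, write
\[
\delta=\eta-\eta_0,\qquad \xi=A\Psi_{G-G_0},\qquad s=f_{\eta,G}/f_0-1,\qquad \bar s=T\delta+\xi .
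\]
Let $\Delta(G)$ be the essential supremum over $(V,y)$ of
\[
\Big|\int\kappa_y\,d(G-G_0)\Big|+\Big|\nabla\!\int\kappa_y\,d(G-G_0)\Big|
\]
at $\eta_0$, the gradient being taken in the predictor values $\eta(v_j)$. The second derivatives of $\kappa_y$ in these values are bounded uniformly in $u$. Therefore
\begin{equation}\label{taylor}
|s-\bar s|\le C\{\|\delta\|_\infty+\Delta(G)\}\sum_j|\delta(v_j)| .
\end{equation}
By \eqref{contour}, $\Delta(G)\le C\max_{|z|=\rho}|\Psi_{G-G_0}|$. In particular, $\Delta(G)\to0$ as $G\to G_0$ weakly.

\begin{lem}\label{stable}
Under (A.3)(a), $\Delta(G)\le(\log n)^C(\|\xi\|+n^{-1})$ for large $n$. Under (A.3)(b), $\Delta(G)\le C\|\xi\|^\alpha$ for some $\alpha>0$.
\end{lem}
\begin{proof}
Write $\Psi=\Psi_{G-G_0}$. Its coefficients are bounded by $4$, and we may assume $\Psi\ne0$.

(a) Take a Taylor polynomial $Q$ of degree $N\asymp\log n$ with $|Q-\Psi|\le n^{-1}$ on $|z|\le\rho$. On each of the intervals forming the support of $\nu$, Markov's inequality gives $\sup|Q'|\le CN^2\sup|Q|$. So $|Q|$ is at least half its maximum on a subinterval of length $cN^{-2}$. By (A.3)(a) and Lemma~\ref{mult}(a), $|Q|\le CN^a(\|\xi\|+n^{-1})$ on the support. Iterating Markov's inequality in Taylor's formula extends this bound, up to a constant, to the complex $N^{-2}$-neighbourhood of the support. Move the contour in \eqref{contour} to the boundary of that neighbourhood, where $|\kappa_y|+|\nabla\kappa_y|\le CN^{2m+2}$. This proves the claim.

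(b) On the disc $|z|<\sqrt\rho$, the function $F=\log(C_0/|\Psi|)$ is nonnegative for a suitable constant $C_0$. It is a sum of Green functions $\mathsf g(\cdot,w)$, one for each zero $w$ of $\Psi$, and a nonnegative harmonic function. Each of these terms $F_1$ satisfies
\[
\int_{-\rho}^{\rho}F_1(t)\,dt\le CF_1(z)\qquad(|z|\le\rho).
\]
For the harmonic term, and for $|w|>\rho^{3/4}$, this is Harnack's inequality. For $|w|\le\rho^{3/4}$, the left side is bounded and $\mathsf g(z,w)\ge c$. Hence $F$ satisfies the same inequality.

Now $\nu$ dominates a multiple of Lebesgue measure on some set of positive measure. By Lemma~\ref{mult}(a) and Chebyshev's inequality, $|\Psi|\le C\|\xi\|$ on at least half of that set. Thus $F(z)\ge\alpha\log(c/\|\xi\|)$ for $|z|\le\rho$, with $\alpha>0$ fixed. This proves the claim.
\end{proof}

We use two standard facts about splines \citep{dB01}. First, there is $\eta_n\in\cD_n$, with linear coefficient $\beta_0$, whose components approximate the $g_{0k}$ uniformly with error $O(K^{-r})=o(n^{-1/2})$, and their derivatives with error $o(1)$. If $q=0$, take $\eta_n=\eta_0$. Second, every spline satisfies $\|h\|_\infty\le CK^{1/2}\|h\|_{L^2}$ and $\|h'\|_\infty\le CK^{3/2}\|h\|_{L^2}$.

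Let $\cN_n$ be the set of $(\eta,G)\in\cD_n\times\cG$ with $\|\bar s\|\le\varepsilon_n$. On this set, $|\delta|+\|\xi\|\le C\varepsilon_n$ by \eqref{angle}. Since $K^{3/2}\varepsilon_n\to0$ when $q\ge1$, we have $\cN_n\subset\cH_n\times\cG$ for large $n$. Put $\omega_n=\sup_{\cN_n}\{\|\delta\|_\infty+\Delta(G)\}$. By Lemma~\ref{stable}, $\omega_n\le(\log n)^Cd/\sqrt n$ in case (a). In case (b), $\omega_n\le C(\varepsilon_n+\varepsilon_n^\alpha)$ and $d$ is fixed. In both cases (A.1) gives
\begin{equation}\label{small}
D_n\omega_n\to0,\qquad D_n/\sqrt n\to0 .
\end{equation}
By \eqref{taylor}, on $\cN_n$,
\begin{equation}\label{rem}
\|s\|_\infty+\|\xi\|_\infty\le C\omega_n,\qquad
\|s-\bar s\|\le C\omega_n\varepsilon_n,\qquad
\|s-\bar s\|_\infty\le C\omega_n^2 .
\end{equation}

Define $\cL(S)=\Gn S-\|S\|^2/2$. Let $\widehat S$ be the value of $\sqrt n\,\bar s$ at the NPMLE.

\begin{lem}\label{quad}
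(a) $\|\widehat\eta-\eta_0\|_\infty\to0$ and $\widehat G\to G_0$ weakly, both in probability, and $\|\widehat S\|=o_p(\sqrt{D_n})$. \ (b) Uniformly on $\cN_n$,
\[
\ell_n(\eta,G)-\ell_n(\eta_0,G_0)=\cL(\sqrt n\,\bar s)+o_p(1),\qquad \Gn\xi=o_p(1).
\]
\end{lem}
\begin{proof}
By \eqref{contour}, the functions $s$, $\bar s$ and $\xi$ are determined within $Cn^{-2}$, in the supremum norm, by $\eta$ and the first $C\log n$ coefficients of $\Psi_{G-G_0}$. They are Lipschitz in these arguments. So, as $(\eta,G)$ ranges over any subset of $\cH_n\times\cG$, they have an $n^{-2}$-net of log-cardinality $O\{(d+\log n)\log n\}$. This is the moment-matching argument of \citet{GV01}.

(a) We follow \citet{vdG93}. Since $\|\eta_n-\eta_0\|_\infty=o(n^{-1/2})$, we have $\ell_n(\eta_n,G_0)=\ell_n(\eta_0,G_0)+o_p(1)$. By \eqref{npmle} and concavity, $\sum_i\log\{1+s(V_i,y_i)/2\}\ge-o_p(1)$ at the NPMLE. For any fixed parameter, $-1\le s\le C$, and so
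\[
\E\log(1+s/2)\le-c\|s\|^2,\qquad |\log(1+s/2)|\le|s| .
\]
By Bernstein's inequality, the sum exceeds $-cn\|s\|^2/2$ with probability at most $\exp(-c'n\|s\|^2)$. A union bound over the net gives $\|s\|^2=O_p\{(d+\log n)\log n/n\}=o_p(\varepsilon_n^2)$ at the NPMLE.

The set $\cH\times\cG$ is compact under uniform and weak convergence. If $s=0$ at one of its points, then $\eta=\eta_0$ by (A.4). Then $\xi=0$, and $G=G_0$ by Lemma~\ref{mult}(a). Consistency follows. By \eqref{taylor} and \eqref{angle}, $\|s-\bar s\|=o_p(1)\|\bar s\|$ at the NPMLE, which completes (a).

(b) Consider a class of functions with a net of the above size, with $L^2$ norms at most $a_n$ and supremum norms at most $b_n$. Bernstein's inequality gives
\begin{equation}\label{max}
\sup\sqrt n\,|\Gn\varphi|=O_p(a_n\sqrt{nD_n}+b_nD_n+n^{-1}).
\end{equation}
By \eqref{rem} and \eqref{small}, the right side is $o_p(1)$ for $\varphi=s-\bar s$ and for $\varphi=s^2$. It is $O_p(D_n)=o_p(\sqrt n)$ for $\varphi=\xi$. Moreover,
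\[
n\big|\|s\|^2-\|\bar s\|^2\big|\le CD_n\omega_n,\qquad
\sum_i|s(V_i,y_i)|^3\le C\omega_n\sum_is(V_i,y_i)^2=o_p(1).
\]
Now use $\log(1+s)=s-s^2/2+O(|s|^3)$ and $\E s=0$.
\end{proof}

\subsection{Linearization of the NPMLE}
For a finite-dimensional subspace $W\subset\cT$ with orthonormal basis $(\phi_l)$, let $\Pi_W$ be the projection on $W$, and put $Z(W)=\sum_l(\Gn\phi_l)\phi_l$. Then $\langle Z(W),S\rangle=\Gn\Pi_WS$. Since $\E(\Gn\varphi)^2=\|\varphi\|^2$ on $\cT$,
\[
\E\|Z(W)\|^2=\dim W,\qquad \E\|Z(W)-Z(W')\|^2=\|\Pi_W-\Pi_{W'}\|_{\rm HS}^2,
\]
where HS denotes the Hilbert--Schmidt norm.

Choose $J=J_n$ with $\sigma_J\ge n^{-1/2}>\sigma_{J+1}$. Then $J\to\infty$, and $J=O(\log n)$ by Lemma~\ref{decay}. Put
\[
W_n=T\cD_n+U_J,\qquad \Pi_n=\Pi_{W_n},\qquad Z_n=Z(W_n).
\]
The vector $Z_n$ has norm $O_p(\sqrt{d+\log n})$. The central step is that its distance from $\widehat S$ stays bounded.

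\begin{lem}\label{key}
$\|\widehat S-Z_n\|=O_p(1)$.
\end{lem}
\begin{proof}
\emph{Step 1: the criterion is a squared distance, up to $O_p(1)$.} For every $S\in\cT$,
\begin{equation}\label{square}
\cL(S)=\tfrac12\|Z_n\|^2-\tfrac12\|S-Z_n\|^2+\Gn(I-\Pi_n)S .
\end{equation}
Let $B_n=\sqrt n\,T(\eta_n-\eta_0)$, so that $\|B_n\|\to0$. By Lemma~\ref{outer}(b), for every parameter in $\cD_n\times\cG$ the function $S=\sqrt n\,\bar s$ differs from $B_n+\sqrt n\sum_kc_kw_k$ by an element of $W_n$. Hence
\[
\sup|\Gn(I-\Pi_n)S|\le|\Gn(I-\Pi_n)B_n|+4\sqrt n\sum_k|\Gn(I-\Pi_n)w_k| .
\]
The right side has bounded expectation, because $\sqrt n\|w_k\|\le C\rho^k$.

\emph{Step 2: comparison with the singular subspace.} Let $W_n'=T\cD_n+\operatorname{span}(e_1,\ldots,e_J)$, with projection $\Pi_n'$. By \eqref{angle}, its dimension is $d+J\ge\dim W_n$. Also by \eqref{angle}, the coefficient of $e_j$ in an element $w\in W_n'$ is $\langle w,e_j^*\rangle$ for some $e_j^*\in W_n'$ with $\|e_j^*\|\le C$. Lemmas~\ref{outer}(a) and~\ref{decay} give
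\[
\|(I-\Pi_n)\Pi_n'\|_{\rm HS}\le\sum_{j\le J}\|(I-\Pi_n)e_j\|\,\|e_j^*\|\le C\sum_{j\le J}\frac{\sigma_{J+1}}{\sigma_j}\le C .
\]
Consequently,
\[
\|\Pi_n-\Pi_n'\|_{\rm HS}^2=\dim W_n+\dim W_n'-2\operatorname{tr}(\Pi_n\Pi_n')\le2\|(I-\Pi_n)\Pi_n'\|_{\rm HS}^2\le C .
\]
So $\|Z_n-Z(W_n')\|=O_p(1)$. Write
\[
Z(W_n')=T\delta^*+\sum_{j\le J}X_je_j,\qquad\delta^*\in\cD_n .
\]
Here $X_j=\Gn e_j^*$, so $\E|X_j|\le C$.

\emph{Step 3: a feasible competitor.} Apply Lemma~\ref{inner} to $\psi_j$ with $k=J-j$, and call the result $\widetilde\psi_j$. By Lemma~\ref{decay}, $1/(\sqrt n\sigma_j)\le C\rho^{J-j}$. Therefore
\[
\frac{|\widetilde\psi_j|}{\sqrt n\,\sigma_j}\le C\rho^{(J-j)/2}\gamma,\qquad
\|A\widetilde\psi_j/\sigma_j-e_j\|\le C\rho^{(J-j)/2}.
\]
Fix an integer $L$, and put
\[
\Psi^*=\sum_{j\le J-L}\frac{X_j\widetilde\psi_j}{\sqrt n\,\sigma_j}.
\]
By Markov's inequality, $|\Psi^*|\le\gamma$ almost everywhere on the circle, with probability at least $1-C\rho^{L/2}$. On this event,
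\[
G^*=G_0+\operatorname{Re}(\zeta\Psi^*)\,d\vartheta/2\pi
\]
is a probability measure. Take $\eta^*=\eta_n+\delta^*/\sqrt n$. The value of $\sqrt n\,\bar s$ at $(\eta^*,G^*)$ is $S^*=B_n+T\delta^*+\sqrt nA\Psi^*$, and
\[
\|S^*-Z(W_n')\|\le\|B_n\|+\sum_{J-L<j\le J}|X_j|+C\sum_{j\le J}\rho^{(J-j)/2}|X_j|=O_p(1).
\]
By Step 2, $\|S^*-Z_n\|=O_p(1)$. In particular $\|S^*\|=o_p(\sqrt{D_n})$. So, outside an event of probability at most $C\rho^{L/2}+o(1)$, both $(\eta^*,G^*)$ and the NPMLE lie in $\cN_n$.

There, \eqref{npmle} and Lemma~\ref{quad} give $\cL(\widehat S)\ge\cL(S^*)-o_p(1)$. By \eqref{square} and Step 1,
\[
\|\widehat S-Z_n\|^2\le\|S^*-Z_n\|^2+O_p(1)=O_p(1).
\]
Since $L$ is arbitrary, the lemma follows.
\end{proof}

Define $R_n(\varphi)=\Gn\varphi-\langle\varphi,\widehat S\rangle$ for $\varphi\in\cT$. Then $R_n(\varphi)=\Gn(I-\Pi_n)\varphi+\langle\varphi,Z_n-\widehat S\rangle$. By Lemma~\ref{key}, for every nonrandom sequence $\varphi_n\in\cT$,
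\begin{equation}\label{equi}
R_n(\varphi_n)=\|\varphi_n\|\,O_p(1),
\end{equation}
and the bound in probability does not depend on the sequence.

We also need to move a parameter in a given direction. Let $(\eta,G)\in\cD_n\times\cG$ be random, with $S=\sqrt n\,\bar s$ of norm $o_p(\sqrt{D_n})$. Let $\varphi_n=T\delta_n+A\Psi_{h_nG_0}$, where $\delta_n\in\cD_n$, $\int h_n\,dG_0=0$ and $|\delta_n|+\|h_n\|_\infty=O_p(1)$. Put $a_n=\|h_n\|_\infty/\sqrt n$ and
\[
\eta'=\eta+\delta_n/\sqrt n,\qquad G'=(1-a_n)G+a_nG_0+h_nG_0/\sqrt n .
\]
With probability tending to one, $G'$ is a probability measure and $(\eta',G')\in\cN_n$. Its value of $\sqrt n\,\bar s$ is $S+\varphi_n-\|h_n\|_\infty\,\xi$. Now $\Gn\xi=o_p(1)$ and $\|\xi\|\,\|S+\varphi_n\|=O_p(D_n/\sqrt n)$. So Lemma~\ref{quad}(b) and \eqref{small} give
\begin{equation}\label{shift}
\ell_n(\eta',G')-\ell_n(\eta,G)=\Gn\varphi_n-\langle\varphi_n,S\rangle-\tfrac12\|\varphi_n\|^2+o_p(1).
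\end{equation}

\begin{lem}\label{score}
$R_n(\varphi)=o_p(1)$ for every $\varphi\in\cT$.
\end{lem}
\begin{proof}
Let $\epsilon>0$. By the definition of $\cU$ and spline approximation in $L^2$, there is a nonrandom sequence $\varphi_n=T\delta_n+A\Psi_{hG_0}$ of the above form with $\limsup\|\varphi_n-\varphi\|\le\epsilon$. Apply \eqref{shift} at the NPMLE in the direction $\tau\varphi_n$, for a fixed real $\tau$. By \eqref{npmle},
\[
\tau R_n(\varphi_n)\le\tfrac12\tau^2\|\varphi_n\|^2+o_p(1).
\]
Taking $\tau$ small and of either sign gives $R_n(\varphi_n)=o_p(1)$. By \eqref{equi}, $R_n(\varphi-\varphi_n)=\epsilon\,O_p(1)$. Let $\epsilon\to0$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{th1}]
Consistency is Lemma~\ref{quad}(a). By Lemma~\ref{key}, $\|\widehat S\|=O_p(\sqrt{d+\log n})$. Together with \eqref{angle} and \eqref{rem}, this gives (i).

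For (ii), let $Q$ map $T\delta+\xi\in\cT$ to the projection of the $k$th component of $\delta$ on the splines with $K_0$ knots. By \eqref{angle}, $Q$ is bounded uniformly in $n$, and its rank is $O(K_0)$. Hence $\E\|QZ_n\|_{L^2}^2=\|Q\Pi_n\|_{\rm HS}^2\le CK_0$. By Lemma~\ref{key}, $\|Q\widehat S\|_{L^2}^2=O_p(K_0)$. The function $Q\widehat S/\sqrt n$ is the difference between $\widetilde g_k$ and the projection of $g_{0k}$. That projection is within $O(K_0^{-r})$ of $g_{0k}$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
(i) The efficient score is orthogonal to all nuisance scores, so
\[
\langle\widetilde\ell,\widehat S\rangle=\widetilde I\sqrt n(\widehat\beta-\beta_0).
\]
Apply Lemma~\ref{score} to its coordinates, and then the central limit theorem.

(ii) In this part, let $\widetilde\ell$ and $\widetilde I$ refer to the $p_1$ tested coordinates, with the other coordinates treated as nuisance parameters. Let $\widehat b$ be $\sqrt n$ times the estimation error in the tested coordinates. As in (i), $\widetilde I\widehat b=\Gn\widetilde\ell+o_p(1)$.

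Fixing these coordinates adds a known offset to the predictor and replaces $\cD$ by a subspace. All the preceding arguments therefore apply to the restricted estimator, with $\check S$ and $\check R_n$ in place of $\widehat S$ and $R_n$. Note that $\langle\widetilde\ell,\check S\rangle=0$.

Given $\epsilon>0$, approximate the nuisance part of $\widetilde\ell$ as in Lemma~\ref{score}. This gives a $p_1$-vector $\varphi_n$ of directions, with $\limsup\|\varphi_n-\widetilde\ell\|\le\epsilon$, whose $l$th entry moves the $l$th tested coordinate at unit speed and leaves the other tested coordinates fixed. Let $\Lambda_n=\ell_n(\widehat\eta,\widehat G)-\ell_n(\check\eta,\check G)$.

Moving the NPMLE in the direction $-\widehat b^\top\varphi_n$ produces a point of the restricted model. By \eqref{shift} and $R_n(\varphi_n)=o_p(1)$,
\[
\Lambda_n\le\tfrac12\|\widehat b^\top\varphi_n\|^2+o_p(1).
\]
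Moving the restricted estimator in the direction $\widehat b^\top\varphi_n$ gives
\[
\Lambda_n\ge\widehat b^\top\{\Gn\widetilde\ell+\check R_n(\varphi_n-\widetilde\ell)\}-\tfrac12\|\widehat b^\top\varphi_n\|^2+o_p(1).
\]
By \eqref{equi}, $\check R_n(\varphi_n-\widetilde\ell)=\epsilon\,O_p(1)$. Letting $\epsilon\to0$ gives $2\Lambda_n=\widehat b^\top\widetilde I\widehat b+o_p(1)$, which converges to $\chi^2_{p_1}$.

(iii) The left side equals
\[
\Gn\E(\varphi\mid V)+\sqrt n\,\langle\varphi,s\rangle+\Gn\E(\varphi s\mid V),
\]
with $s$ evaluated at the NPMLE. The last term is $O_p(D_n/\sqrt n)=o_p(1)$ by \eqref{max}. By \eqref{rem} and \eqref{small}, the middle term is $\langle\varphi_{\cT},\widehat S\rangle+o_p(1)$. Apply Lemma~\ref{score}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Put $F_H(a)=\int(1+e^{-a-u})^{-1}dH(u)$. Let $y$ and $y'$ agree except that $(y_j,y_l)=(1,0)$ and $(y_j',y_l')=(0,1)$. Then
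\begin{equation}\label{swap}
\kappa_y=e^{\eta(v_j)-\eta(v_l)}\kappa_{y'}\qquad\text{for all }u .
\end{equation}

Suppose that $f_{\eta,G}=f_0$, and put $\delta=\eta-\eta_0$. By \eqref{swap}, $\delta(v)=\delta(v')$ almost surely. Also $F_G\{\eta(v)\}=F_{G_0}\{\eta_0(v)\}$. The right side is not constant, by (A.2) and (A.3). So $G$ gives positive mass to $\mathbb R$, and $F_G$ is strictly increasing. Thus $\delta(v)$ is a function of $\eta_0(v)$, and \eqref{design} gives $\delta=0$.

Next let $\varphi=T\delta+A\Psi_H$. By \eqref{swap}, $\varphi(V,y)-\varphi(V,y')=\delta(v_j)-\delta(v_l)$. Hence $\|\varphi\|^2\ge c\,\E\{\delta(v)-\delta(v')\}^2$. Moreover,
\[
\E(y_j\varphi\mid V)=F_{G_0}'\{\eta_0(v_j)\}\,\delta(v_j)+F_H\{\eta_0(v_j)\},
\]
and $F_{G_0}'$ is bounded away from zero on the range of $\eta_0$. Hence $\|\varphi\|^2\ge c\,\E\operatorname{Var}\{\delta(v)\mid\eta_0(v)\}$. Add the two bounds, use \eqref{design}, and pass to the closure in $\cU$.
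\end{proof}

\end{document}
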